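\documentclass[12pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm,times}
\renewcommand{\baselinestretch}{1.1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\vhi}{\varphi}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Nmap}{N_{\mathrm{map}}}
\newcommand{\Nrand}{N_{\mathrm{rand}}}
\newcommand{\fclass}{\mathcal{H}}
\newcommand{\alt}{\mathcal{A}}
\newcommand{\arx}[1]{({\tt arXiv:#1})}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf\LARGE The price of the mapping method for\\[4pt]
goodness-of-fit tests in many dimensions}

\vspace{2\baselineskip}
{\bf Abstract}\\\vspace{0.5\baselineskip}
\parbox{0.85\linewidth}{\small\hspace{15pt}%
A goodness-of-fit test can be made distribution-free by mapping the
hypothesized density to the uniform one and applying a fixed test of
uniformity. The best performance of this method in $d$ dimensions is
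determined, over all tests and all deterministic mappings applied identically
to each data-point. The number of data needed to detect, for every hypothesis,
every alternative at Kolmogorov distance $\eps$ is
$\eps^{-\max(2,(d+1)/2)+o(1)}$ for fixed $d$ and $\eps\to0$. It is exponential
in $d$ for every fixed $\eps\leq1/1000$, although $O(d/\eps^2)$ data suffice
without a mapping. Furthermore, randomized mappings are shown to be polynomially
equivalent to quadratic discrepancies, on finite spaces, for alternatives with
likelihood ratio at most $2$, and up to a constant factor in the distance. As a
consequence, they too admit no bound polynomial in $d$ and $1/\eps$ for the
Kolmogorov distance.}
\end{center}
\vspace{\baselineskip}

\section{Introduction}
A goodness-of-fit (GOF) test decides whether $N$ independent data-points can
have come from a given probability density function (PDF) $P$. To use it, one
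needs the test-distribution (TD), which is the distribution of its statistic
under the hypothesis. In one dimension a single table serves every $P$, because
the distribution function of $P$ maps the data to uniform points. Nothing is
lost on the way: the Kolmogorov-Smirnov (KS) test detects every alternative at
Kolmogorov distance $\eps$ with $O(\eps^{-2})$ points. This {\em mapping
method\/} is also the standard route to distribution-free tests in $d>1$
dimensions \cite{Justel,Narsky,Shtembari}, where the Rosenblatt transformation
\cite{Rosenblatt}, optimal transport \cite{CGHH} or a normalizing flow can
supply the mapping. Van Hameren \cite{vanHameren} identified
distribution-freeness as the main obstacle in many dimensions. He judged the
mapping too hard to compute, and turned to quadratic discrepancies with a
$P$-dependent weight, whose TD is only approximately independent of $P$. This
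leaves the question whether a good mapping exists at all, if its cost is of no
concern.

In the following, we will see that for $d\geq4$ no deterministic mapping retains
the one-dimensional guarantee. In the worst case over $P$, the smallest distance
that the method can be relied on to detect is $N^{-2/(d+1)+o(1)}$ instead of
$N^{-1/2}$, while for $d\leq3$ it is $N^{-1/2+o(1)}$. At a fixed small distance
the method needs exponentially many data in $d$, even to notice a wrong
one-dimensional marginal, a task for which $O(\log d)$ data suffice otherwise.
We will then allow randomized mappings, and see that on finite spaces, against
alternatives with likelihood ratio at most $2$, their power is governed by
quadratic discrepancies. Finally, we will apply this to three examples.

The closest earlier result points the other way. On a finite set and in total
variation distance, Goldreich \cite{Goldreich}, building on \cite{DK}, showed
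that a randomized mapping reduces every hypothesis to the uniform one at a
constant loss. Our results show that this fails for weaker distances; testing in
such distances without a mapping is studied in \cite{Bun}. The familiar curse of
dimensionality for smooth alternatives \cite{Arias} affects every test, whereas
the one found here is caused by the mapping. We know of no earlier lower bound
that separates all mappings from unrestricted tests. Transformations of the
empirical process \cite{Khmaladze} and multivariate ranks \cite{Deb,Hlavka} do
not map the data-points one by one, and are not covered.

\section{The structure of distribution-free tests}
Let $\Omega=[0,1)^d$. We write $P(A)$ for the probability of a set and $P(f)$
for the mean of a function. A {\em distribution-free test\/} consists of
\begin{itemize}
\item a test of uniformity, that is, a measurable function
      $\psi:\Omega^N\to[0,1]$ that does not depend on $P$;
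\item for every PDF $P$, a measurable mapping $\vhi_P:\Omega\to\Omega$ that
      carries $P$ to the uniform distribution.
\end{itemize}
The hypothesis is rejected with probability
$\psi(\vhi_P(\omega_1),\ldots,\vhi_P(\omega_N))$, so that the level
$\alpha=\int\psi$ is the same for all $P$. This is the sense in which the term
is used in \cite{vanHameren}, and for $d=1$ it goes back to \cite{Birnbaum}.%
\footnote{Any statistic acquires a $P$-independent TD when it is replaced by its
(randomized) $p$-value. That requires the TD for each $P$ separately, which is
what the mapping is meant to avoid.}
The mappings need not be continuous, invertible or computable, and both $\psi$
and $\vhi_P$ may be tuned to $N$, $d$ and $\eps$. Their target space may be any
standard probability space without atoms, since all of these are isomorphic.

We say that a test {\em detects\/} the alternative $q$ if it rejects with
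probability at least $\alpha+\frac12$ when the data follow $q$. Other fixed
error probabilities only change the required $N$ by a constant factor, through
repetition.

\subsection{Difficulty in many dimensions}
The Kolmogorov distance, which underlies both the KS statistic and the
$^*$-discrepancy, is
\[
   D(q,P)=\sup_{B}|q(B)-P(B)|\;\;,\qquad B=[0,t_1)\times\cdots\times[0,t_d)\;\;.
\]
These boxes have Vapnik-Chervonenkis dimension $d$, so the expected distance
between $P$ and an empirical distribution drawn from it is $O(\sqrt{d/N})$,
uniformly in $P$. This is the fact behind \cite{HNWW}. Hence the plain
multivariate KS test, which is not distribution-free, detects every $q$ with
$D(q,P)\geq\eps$ from $O(d/\eps^2)$ points.

Let $\Nmap(\eps,d)$ be the smallest $N$ for which some distribution-free test
detects, for every PDF $P$, every PDF $q$ with $D(q,P)\geq\eps$.

\begin{theorem}\label{thm1}
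\begin{itemize}
\item[(a)] For all $d\geq2$ and $0<\eps\leq1/500$,
\[
   \Nmap(\eps,d)\geq\frac{1}{8\eps}
   \Big\lfloor\frac{1}{500\,\eps}\Big\rfloor^{(d-1)/2}\;\;.
\]
This many points are needed even if $P$ is known to have uniform one-dimensional
marginals, $\frac12P\leq q\leq\frac32P$, and one of the one-dimensional marginal
distribution functions of $q$ is wrong by at least $\eps$.
\item[(b)] For every fixed $d\geq1$ and $\eps\to0$,
\[
   \Nmap(\eps,d)=\eps^{-\max(2,\,(d+1)/2)+o(1)}\;\;.
\]
\item[(c)] Fix integers $d\geq2$ and $s\geq0$. If only those $C^\infty$ PDFs $P$
are admitted for which $P-1$ and its partial derivatives up to order $s$ are
bounded by $\frac12$, then $N\geq\eps^{-1/2-d/(2+4s)+o(1)}$ is still necessary.
\end{itemize}
\end{theorem}

By (c), the failure is not due to singular hypotheses: the exponent for
$\frac12\leq P\leq\frac32$ is the same as in (b), and $s$ bounded derivatives do
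not restore the rate $N^{-1/2}$ if $d>3+6s$.

\subsection{Randomized mappings}
The alternatives behind Theorem~\ref{thm1} are adapted to the mapping. One can
defend against them by randomizing, or by splitting the sample and mapping the
parts differently. We therefore consider a wider class of tests.

A {\em randomized distribution-free test\/} first draws a seed, whose
distribution does not depend on $P$ or on the data. For every value of the seed
there is a test of uniformity on $[0,1)^N$ that does not depend on $P$. For
every value of the seed, every $P$ and every $i\leq N$ there is a Markov kernel
that carries $P$ to the uniform distribution on $[0,1)$. Given the seed, the
$i$-th kernel is applied to $\omega_i$, independently for different $i$. Level
and power are averaged over the seed.

For these tests we can treat any distance. Let now $\Omega$ be a finite set, for
example an arbitrarily fine grid, and let $\fclass$ be a finite class of
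functions with $|f|\leq1$. The alternatives to $P$ are the probability
distributions in
\[
   \alt(P,\eps)=\Big\{\,q\;:\;q\leq2P\;,\;\;
   \max_{f\in\fclass}|q(f)-P(f)|\geq\eps\,\Big\}\;\;.
\]
Let $\Nrand(\eps)$ be the smallest $N\geq1$ for which some randomized
distribution-free test detects all of them, for every $P$. We compare it with
\begin{equation}
   \kappa(\eps)=\inf_P\;\max_\mu\;\min_{q\in\alt(P,\eps)}\;
   \int|q(f)-P(f)|^2\,\mu(df)\;\;,
\label{kappa}\end{equation}
where $\mu$ runs over the probability measures on the functions
$f:\Omega\to\{-1,1\}$, and an empty minimum is $1$. The integral is a quadratic
discrepancy with a measure that may depend on $P$, as in \cite{vanHameren}. So
$\kappa$ is the separation that the best normalized quadratic discrepancy can
guarantee.

\begin{theorem}\label{thm2}
There is an absolute constant $C$ such that, for all finite $\Omega$ and
$\fclass$ as above and all $0<\eps\leq1$,
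\[
   \Nrand(\eps)\leq C\,\kappa(\eps)^{-3}
   \qquad\textrm{and}\qquad
   \kappa(4\eps)^{-1}\leq C\,\big(\Nrand(\eps)+1/\eps\big)^{13}\;\;.
\]
The first bound is attained by one-dimensional KS tests on separate parts of the
sample.
\end{theorem}

\section{Construction of near-optimal mappings\label{construction}}
We first prove the upper bound in Theorem~\ref{thm1}(b). Fix $d$ and an integer
$L\geq2$, and let $\eps$ be small. Constants in this section may depend on $d$
and $L$, and `polylogarithmic' means bounded by a power of $\log(1/\eps)$. The
target space will be $[0,1)^L$.

\subsection{The structure of boxes}
Put $n=\lceil(2d/\eps)^{1/L}\rceil$ and $K=n^d$. For $l=0,\ldots,L$, cut each
axis at nested marginal quantiles of $P$ into $n^l$ {\em slabs\/} of level $l$,
each of probability $n^{-l}$. Intersections of $d$ such slabs, one for each
direction, are the {\em cells\/} of level $l$. Each cell splits into $K$ cells
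of the next level, so cells are labelled by words $(e_1,\ldots,e_l)$ over an
alphabet of $K$ letters. Which words make up a given slab does not depend on
$P$.

Suppose $D(q,P)\geq\eps$. Every box lies between two boxes of the finest grid
whose $P$-probabilities differ by at most $dn^{-L}\leq\eps/2$. Hence
$|q(B)-P(B)|\geq\eps/2$ for a grid box $B\neq\Omega$. Let $B_l$ be obtained by
rounding its sides down to level $l$, so that $B_0=\emptyset$ and $B_L=B$. Each
$B_l\setminus B_{l-1}$ is a union of cells of level $l$, and is covered by $d$
slabs of level $l-1$. We conclude that for some $l$ there is a union $A$ of
cells of level $l$, inside a single slab of level $l-1$, with
\begin{equation}
   |q(A)-P(A)|\geq2\eps_1\;\;,\qquad\eps_1=\frac{\eps}{4dL}\;\;.
\label{setA}\end{equation}
The test of uniformity does not know $P$. Our aim is to lay out the cells such
that it nevertheless has a short list of places where each cell can be.

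\subsection{From cells to intervals}
Put $\Lambda=\log^2(1/\eps)$, $H_K=\sum_{k\leq K}1/k$ and
$\beta=1/(4\Lambda H_K)$. Let $T$ be the smallest integer for which
$\rho=(1-\beta)^T\leq\eps_1/(2L)$; it is polylogarithmic. The intervals
$J_t=[(1-\beta)^t,(1-\beta)^{t-1})$, $t=1,\ldots,T$, partition $[\rho,1)$. A
{\em key\/} is a family of functions
\[
   \eta_{t,i}:\{1,\ldots,K\}\to\{1,\ldots,2^i\}\;\;,\qquad
   1\leq t\leq T\;,\;\;0\leq i\leq\log_2K\;\;.
\]
Given a key, divide $J_t$ into $2^i$ equal parts, and let $J(e,t,i)$ be part
number $\eta_{t,i}(e)$.

\begin{lemma}\label{layout}
Let $(p_e)$ be a probability vector on the $K$ letters, and let the key be
uniformly random. With probability at least $1-TKe^{-\Lambda}$, the interval
$[0,1)$ can be partitioned into sets $A_e$ of length $p_e$ such that each
$A_e\setminus[0,\rho)$ is a disjoint union of intervals $J(e,t,i)$. The event on
which this is guaranteed depends only on the $p_e$ rounded down to multiples of
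$\rho/(2K)$.
\end{lemma}
\begin{proof}
Give each letter its rounded probability as a budget. The budgets sum to at
least $1-\rho/2$. We hand out $J_1,\ldots,J_T$ in turn and charge the lengths to
the budgets. Before step $t$ the remaining budgets sum to some
$R\geq\frac12(1-\beta)^{t-1}$. For some $k$ there are $k$ letters with a budget
of at least $R/(kH_K)$, since otherwise the sum would be less than $R$. Choose
$i$ with $2^i\leq\max(1,k/\Lambda)<2^{i+1}$. The $2^i$ parts of $J_t$ have
length
\[
   \beta(1-\beta)^{t-1}2^{-i}\leq2\beta R\cdot\frac{2\Lambda}{k}
   =\frac{R}{kH_K}\;\;,
\]
so each of the $k$ letters can afford one. If $\eta_{t,i}$ maps these letters
onto $\{1,\ldots,2^i\}$, give every part to one of the letters that point to it.
The function $\eta_{t,i}$ is independent of the earlier steps. So the step never
fails if $i=0$, and otherwise fails with probability at most
$2^i(1-2^{-i})^k\leq Ke^{-\Lambda}$. After step $T$, use $[0,\rho)$ to bring each
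set to length $p_e$.
\end{proof}

Apply the lemma, with one key, to the conditional probabilities of the children
of every cell of level less than $L$, chosen arbitrarily if that cell has
probability $0$. All applications succeed with probability at least
$1-K^{L+1}Te^{-\Lambda}\geq\frac12$. Success depends on $P$ through an array of
rounded numbers, with at most $(2K/\rho+1)^{K^{L+1}}=\exp(\eps^{-O(1)})$ possible
values. By the union bound, as in Newman's argument \cite{Newman}, there is a
fixed list of $\eps^{-O(1)}$ keys that contains a successful key for every $P$.

Choose such a key for $P$, and write $A_{e|c}$ for the sets obtained from the
cell $c$. To the cell $(e_1,\ldots,e_l)$ we assign the set
\[
   A_{e_1}\times A_{e_2|e_1}\times\cdots\times A_{e_l|e_1\ldots e_{l-1}}
   \times[0,1)^{L-l}\;\;,
\]
whose volume is the probability of the cell. Let $G$ be the set of points of
$[0,1)^L$ with a coordinate below $\rho$; its volume is $|G|\leq\eps_1/2$. We let
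$\vhi_P$ map every cell of level $L$ with positive probability into its assigned
set, carrying $P$ to Lebesgue measure. The remaining cells are mapped to a point
of $G$. Then $\vhi_P$ carries $P$ to the uniform distribution.

Let $g$ be the image of $q$, and $\tilde A$ the union of the sets assigned to the
cells in $A$. If $g(G)\geq\eps_1$, then $g$ deviates from uniformity by at least
$\eps_1/2$ on the known set $G$. Otherwise (\ref{setA}) and
$\vhi_P^{-1}(\tilde A\setminus G)=A\setminus\vhi_P^{-1}(G)$ show that it deviates
by at least $\eps_1$ on $\tilde A\setminus G$. This set is a disjoint union of
rectangles
\[
   R(c,\tau)=J(e_1,t_1,i_1)\times\cdots\times J(e_l,t_l,i_l)
   \times[\rho,1)^{L-l}\;\;,
\]
where $c=(e_1,\ldots,e_l)$ is a cell in $A$ and
$\tau=(t_1,i_1,\ldots,t_l,i_l)$. The number of {\em types\/} $\tau$ is at most
$\Theta=(T(1+\log_2K))^L$, which is polylogarithmic. So the rectangles of one
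type carry a deviation of at least $\delta=\eps_1/\Theta$. Their union has volume
at most $w=n^{1-l}$, and they belong to the family
\begin{equation}
   \{\,R(c,\tau)\;:\;\textrm{$c$ a cell of level $l$ in the slab}\,\}\;\;.
\label{family}\end{equation}
This family is determined by the key, the label of the slab and the type. It
consists of at most $n^dw^{1-d}$ disjoint sets of equal volume.

\subsection{The test of uniformity}
We use the $\ell_2$-statistic of \cite{CDVV} on several scales, an idea also
found in \cite{DKN}.

\begin{lemma}\label{chi}
Let $R_1,\ldots,R_k$ be disjoint sets of equal volume $p$, and
$0<\delta\leq w\leq1$. There is a test with $O(\sqrt{k}\,w/\delta^2)$ points and
error probabilities at most $\frac14$ that separates the uniform distribution
from every $g$ with $|g(U)-|U||\geq\delta$ for some union $U$ of sets $R_j$ with
$|U|\leq w$.
\end{lemma}
\begin{proof}
Put $g_j=g(R_j)$ and $\Delta=\sum_j(g_j-p)^2$. The union consists of at most
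$\min(k,w/p)$ sets, so $\Delta\geq\Delta_0=\delta^2\max(1/k,p/w)$ by the
Cauchy-Schwarz inequality. Take a Poisson number of points with mean
$N_0=C\sqrt{k}\,w/\delta^2$, and let $N_j$ of them fall in $R_j$. The statistic
$\sum_j((N_j-N_0p)^2-N_j)$ has mean $N_0^2\Delta$ and variance
\[
   \sum_j\big(2N_0^2g_j^2+4N_0^3g_j(g_j-p)^2\big)
   \leq4N_0^2(kp^2+\Delta)+4N_0^3(p+\sqrt\Delta)\Delta\;\;.
\]
We have $N_0\Delta_0\geq C\sqrt{k}\,p$ and $N_0\sqrt{\Delta_0}\geq C$. So for
$C\geq1$ the variance is at most $16N_0^4\max(\Delta,\Delta_0)^2/C$, under both
hypotheses. For large $C$, Chebyshev's inequality shows that the threshold
$N_0^2\Delta_0/2$ gives errors below $\frac18$. The Poisson number exceeds $8N_0$
with probability at most $\frac18$.
\end{proof}

Apply the lemma to each of the $\eps^{-O(1)}$ families (\ref{family}), and to the
single set $G$ with $w=1$ and deviation $\eps_1/2$. Majority votes over
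$O(\log(1/\eps))$ groups of data make the sum of all error probabilities less
than $\frac14$. Let $\psi$ reject if any of these tests does. Since
$\eps\leq w\leq1$ for small $\eps$, the number of data is, up to polylogarithmic
factors,
\[
   \max_l\;n^{d/2}\,w^{(3-d)/2}\,\eps^{-2}
   =O\big(\eps^{-\max(2,(d+1)/2)-d/(2L)}\big)\;\;.
\]
As $L$ is arbitrary, the upper bound in Theorem~\ref{thm1}(b) follows.

\section{Calculation of the lower bound}
The argument has two halves. A successful test yields a short description of the
image of a half-space under $\vhi_P$. On the other hand, the images of the
coordinate half-spaces together determine $P$, which has no short description.

We write $H$, $I$ and $\KL$ for entropy, mutual information and relative
entropy, with natural logarithms, and $\|\cdot\|$ for the $L_2$-norm. Besides the
chain rule and data processing, we use the following standard facts
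\cite{Cover}. Relative entropy is at least twice the square of the total
variation distance (Pinsker), and $\KL(g\|1)\leq\|g-1\|^2$. If $Y$ has density
$g_\sigma$ given $\sigma$, then $I(\sigma;Y)\leq E\,\KL(g_\sigma\|1)$. If the
$Z_k$ are independent given $\sigma$, then
$I(\sigma;(Z_k)_k)\leq\sum_kI(\sigma;Z_k)$. If the $\sigma_c$ are independent,
then $\sum_cI(\sigma_c;Z)\leq I((\sigma_c)_c;Z)$.

\subsection{From tests to descriptions}
Let $\sigma$ be a random index with finitely many values, let $P_\sigma$ be PDFs,
and write $\vhi_\sigma$ for their mappings. The next lemma turns testing into
estimation. Relations between these two tasks with a similar square are known in
other models \cite{Gerber,Jia}.

\begin{lemma}\label{describe}
Let $S\subset\Omega$ be such that $P_\sigma(S)$ does not depend on $\sigma$.
Suppose that a distribution-free test with $N$ points detects, for every
$\sigma$, every PDF $q$ with $\frac12P_\sigma\leq q\leq\frac32P_\sigma$ and
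$q(S)\geq P_\sigma(S)+\eps$. Then there are a random variable $Z$, jointly
distributed with $\sigma$, and a function $b$ such that
\[
   I(\sigma;Z)\leq3N^2\eps^2
   \qquad\textrm{and}\qquad
   E\,|1_S(X)-b(Z,\vhi_\sigma(X))|\leq10\,\eps\;\;.
\]
Here $X$ follows $P_\sigma$ given $(\sigma,Z)$.
\end{lemma}
\begin{proof}
Let $a_\sigma(y)\in[0,1]$ be the conditional probability of $S$ under $P_\sigma$
given $\vhi_\sigma=y$. We collect observations about $\sigma$ in rounds. At the
start of a round, let $b$ be the conditional mean of $a_\sigma$ given all earlier
observations, and put
\[
   V=\int b(1-b)\;\;.
\]
If $V<4\eps$, nothing more is observed. Otherwise put
$\lambda=2\eps/V\leq\frac12$ and
\[
   q_\sigma=P_\sigma\,\big(1+\lambda(1_S-b\circ\vhi_\sigma)\big)\;\;.
\]
This is a PDF, because $\int a_\sigma=\int b=P_\sigma(S)$. The same equality
gives $\int a_\sigma(1-b)=\int(1-a_\sigma)b$, so that for {\em every\/} $\sigma$
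\[
   q_\sigma(S)-P_\sigma(S)
   =\frac\lambda2\int\big(a_\sigma(1-b)+(1-a_\sigma)b\big)
   \geq\frac\lambda2\int\min(b,1-b)\geq\frac{\lambda V}{2}=\eps\;\;.
\]
Hence $q_\sigma$ is detected. Its image has density $1+\lambda(a_\sigma-b)$, and
the observation of this round is a sample $Y_1,\ldots,Y_N$ from that density.

In this paragraph everything is conditional on the earlier rounds. Let $b_i$ be
the mean of $a_\sigma$ given $Y_1,\ldots,Y_i$, and $V'=\int b_N(1-b_N)$. The test
separates the distribution of the sample, averaged over $\sigma$, from the
uniform one by $\frac12$. By Pinsker's inequality their relative entropy is at
least $\frac12$. Given its predecessors, $Y_i$ has density
$1+\lambda(b_{i-1}-b)$. Since $(b_i)$ is a martingale, the chain rule gives
\begin{equation}
   \frac12\leq\lambda^2\sum_{i=1}^NE\|b_{i-1}-b\|^2
   \leq N\lambda^2E\|b_N-b\|^2=N\lambda^2(V-EV')\;\;.
\label{progress}\end{equation}
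The information gained in the round is at most
\[
   N\lambda^2E\|a_\sigma-b\|^2\leq N\lambda^2V
   \leq2N^2\lambda^4V(V-EV')=32N^2\eps^4\,\frac{V-EV'}{V^3}\;\;.
\]
The function $\Phi(v)=\int_0^v\max(u,4\eps)^{-3}du$ is concave, so this is at
most $32N^2\eps^4(\Phi(V)-E\Phi(V'))$.

Now sum over the rounds. Since $0\leq\Phi\leq3/(32\eps^2)$, any number of rounds
gives at most $3N^2\eps^2$ of information. Let $V_t$ be the value of $V$ after
$t$ rounds. By (\ref{progress}),
$EV_t-EV_{t+1}\geq(2/N)\Pr(V_t\geq4\eps)$. These probabilities are thus summable,
and $EV_t\leq5\eps$ for some $t$. Let $Z$ consist of the first $t$ rounds, and
let $b(Z,\cdot)$ be the mean of $a_\sigma$ given $Z$. The prediction error is
$E\int(a_\sigma(1-b)+(1-a_\sigma)b)=2EV_t\leq10\eps$.
\end{proof}

\subsection{The information in a mapping}
Divide $\Omega$ into $m^d$ equal cubic {\em blocks\/}, and each block into $2^d$
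equal cubes. Let $\sigma=(\sigma_c)$ have one independent component for each
block $c$. Suppose that $P_\sigma$ has uniform one-dimensional marginals, gives
probability $m^{-d}$ to each block, and depends on $\sigma$ inside block $c$ only
through $\sigma_c$. Let $X$ follow $P_\sigma$, and let
$\xi_j=\lfloor2mX_j\rfloor$, so that $\xi=(\xi_1,\ldots,\xi_d)$ names the small
cube containing $X$.

\begin{lemma}\label{count}
Suppose that the assumption of Lemma~\ref{describe} holds for all half-spaces
$S_{j,k}=\{\omega:\textrm{$j$-th coordinate}<k/(2m)\}$, with $1\leq j\leq d$ and
$1\leq k<2m$. If $\delta=20m\eps\leq1$, then
\begin{equation}
   6md\,N^2\eps^2\geq m^d\big(I(\xi;\sigma)-d\,\gamma(\delta)\big)\;\;,\qquad
   \gamma(\delta)=\log\frac{2+\delta}{2-\delta}+\delta\log\frac2\delta\;\;.
\label{master}\end{equation}
\end{lemma}
\begin{proof}
Let $Z$ consist of the variables that Lemma~\ref{describe} provides for these
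half-spaces, taken independent of each other and of $X$ given $\sigma$. Then
$I(\sigma;Z)\leq6mdN^2\eps^2$. Put $Y=\vhi_\sigma(X)$.

We have $\xi_j=2m-1-\sum_k1_{S_{j,k}}(X)$, so $\xi_j$ can be predicted from
$(Y,Z)$ with mean absolute error at most $\delta$. An integer conditional median
does at least as well. Its error $W$ is an integer, and comparison with the
distribution proportional to $(\delta/2)^{|k|}$ on the integers gives
$H(W)\leq\gamma(\delta)$. Hence $H(\xi|Y,Z)\leq d\,\gamma(\delta)$.

The mapped point $Y$ is uniform whatever $\sigma$ is, so it is independent of
$(\sigma,Z)$. Therefore
\[
   I(\xi;\sigma)-I(\xi;Z)=I(\xi;\sigma|Z)\leq I(\xi,Y;\sigma|Z)
   =I(\xi;\sigma|Y,Z)\leq d\,\gamma(\delta)\;\;.
\]
Finally, $\xi$ is generated from a uniformly chosen block $c$ and from
$\sigma_c$ alone, so that
$I(\xi;Z)\leq m^{-d}\sum_cI(\sigma_c;Z)\leq m^{-d}I(\sigma;Z)$.
\end{proof}

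For Theorem~\ref{thm1}(a), let $\sigma_c$ select uniformly one of the $2^{d-1}$
pairs of diagonally opposite small cubes in block $c$, and let $P_\sigma$ be
uniform on the selected cubes. Its marginals are uniform. The variable $\xi$ is
uniform on $(2m)^d$ values, and on $2m^d$ values given $\sigma$. So
$I(\xi;\sigma)=(d-1)\log2\geq0.34\,d$. With $m=\lfloor1/(500\eps)\rfloor$ we have
$\delta\leq0.04$ and $\gamma(\delta)\leq0.2$. Now (\ref{master}) gives
$6N^2\eps^2\geq0.14\,m^{d-1}$, which implies (a).

Every test needs $N\geq1/(8\eps^2)$, as Pinsker's inequality shows for $P=1$ and
$q=1\pm2\eps$ on the two halves of the cube. Together with (a) and
section~\ref{construction}, this proves (b).

\subsection{Smooth PDFs}
Take smooth functions $u,v$ with compact support in $(0,1)$ such that
$u(1-x)=-u(x)$, $\int_0^{1/2}u>0$ and $\int_0^1v>0$. Put
$\chi(x)=u(x_1)u(x_2)v(x_3)\cdots v(x_d)$. Label the blocks by
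$c\in\{0,\ldots,m-1\}^d$, let the $\sigma_c$ be random signs, and put
\[
   P_\sigma(\omega)=1+\theta m^{-s}\sum_c\sigma_c\,\chi(m\omega-c)\;\;.
\]
For a small constant $\theta$ these PDFs are admitted in Theorem~\ref{thm1}(c),
and their marginals are uniform. Pinsker's inequality bounds $I(\xi;\sigma)$ from
below by a constant times $m^{-2s}$. Choose the largest $m$ with
$m^{1+2s}\log^2m\leq1/\eps$. Then $\gamma(\delta)=o(m^{-2s})$, and (\ref{master})
shows that $N$ is at least a constant times $m^{(d-1)/2-s}/\eps$. This proves
(c).

\section{From randomized tests to quadratic discrepancies}
In this section $\Omega$ is finite, and we prove Theorem~\ref{thm2}. We use the
inequality \cite{Massart} that the one-dimensional KS distance between a
distribution and a sample of $n$ points from it exceeds $t$ with probability at
most $2e^{-2nt^2}$.

For the first bound, put $\kappa=\kappa(\eps)$, and for each $P$ take an optimal
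$\mu$ in (\ref{kappa}). If $q\in\alt(P,\eps)$, then $|q(f)-P(f)|^2$ lies in
$[0,1]$ and has mean at least $\kappa$. So it is at least $\kappa/2$ with
$\mu$-probability at least $\kappa/2$. Use a uniform seed to draw
$\lceil6/\kappa\rceil$ independent functions from $\mu$; with probability at
least $0.95$ one of them has this property. Give each function its own group of
data. With $p=P(f=1)$, map a data-point of the group to a uniform point of
$[0,p)$ if $f=1$, and of $[p,1)$ otherwise. This carries $P$ to the uniform
distribution. For a function with the property above, it carries $q$ to KS
distance at least $\sqrt{\kappa/8}$ from uniform. Groups of
$O(\kappa^{-1}\log(2/\kappa))$ points make all KS tests correct simultaneously
with probability $0.95$. In total $O(\kappa^{-3})$ points are used.

\subsection{Limited information per data-point}
For the converse we let the hypothesis be a random sample of $M$ points from a
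distribution $\nu$. A mapping can then pass on only about $\log M$ of information
about each data-point, as in testing under communication constraints \cite{ACT}.
The difficulty is that the mapping depends on the hypothesis. We remove this
dependence by the conditioning argument behind the information-theoretic de
Finetti theorems \cite{Brandao,Berta}.

\begin{lemma}\label{channel}
Suppose that a randomized distribution-free test with $N$ points detects all of
$\alt(P,\eps)$ for every $P$. Let $\nu(1+h_l)\in\alt(\nu,4\eps)$ with
$|h_l|\leq1$ for $l=1,\ldots,L$. Let $M\geq16/\eps^2$ be an integer, and
$\delta=32LN^2/M$. Then there is a random probability distribution $w$ on
$\Omega$ with
\begin{equation}
   \frac1L\sum_{l=1}^LE\,w(h_l)^2\geq\frac1{2N}\;\;,\quad
   E\,\KL(w\|\nu)\leq\log M+\delta\;\;,\quad
   E\,w(\{w>2M\nu\})\leq6\delta\;\;.
\label{three}\end{equation}
\end{lemma}
\begin{proof}
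Let $\sigma=(\sigma_1,\ldots,\sigma_M)$ be independent points from $\nu$, and
$P_\sigma$ their empirical distribution. Put
\[
   q_{l,\sigma}=P_\sigma\,\big(1+\tfrac12(h_l-P_\sigma(h_l))\big)\;\;.
\]
Take $f_l\in\fclass$ with $|\nu(h_lf_l)|\geq4\eps$. By Chebyshev's inequality,
with probability at least $\frac78$ both $P_\sigma(h_lf_l)$ and $P_\sigma(h_l)$
are within $\eps$ of their means, and then
$q_{l,\sigma}\in\alt(P_\sigma,\eps)$. So, on average over $\sigma$ and $l$, the
power exceeds the level by at least $\frac38$. Fix a seed for which this remains
true.

Let $g_{l,i,\sigma}\leq2$ be the density of the image of $q_{l,\sigma}$ under the
$i$-th kernel for $P_\sigma$. Let $W=(Y_{l,i})_{l\leq L,\,i\leq N}$ be an array
whose entries, given $\sigma$, are independent with these densities. Each entry
has $I(Y_{l,i};\sigma)\leq\log2\leq1$. Let $W_1,W_2,\ldots$ be further copies,
independent given $\sigma$. Given $W_{\leq t}$, the expected relative entropy
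between the distribution of row $l$ of $W$ and the product of its marginals is
\[
   \sum_{i=1}^NI(Y_{l,i};Y_{l,<i}\,|\,W_{\leq t})
   \leq\sum_{i=1}^NI(Y_{l,i};W_{t+1}\,|\,W_{\leq t})\;\;.
\]
The inequality holds because $Y_{l,<i}$ can be replaced by the same entries of
$W_{t+1}$ without changing the joint distribution. By the chain rule, the sum of
the right-hand side over all $t\geq0$ is at most
$\sum_iI(Y_{l,i};\sigma)\leq N$. So for some $t<32N$ its average over $l$ is at
most $\frac1{32}$. Put $Z=W_{\leq t}$ and $\bar g_{l,i}=E(g_{l,i,\sigma}|Z)$.
Then $I(\sigma;Z)\leq32LN^2$.

By Pinsker's inequality, replacing the distribution of row $l$ given $Z$ by
$\prod_i\bar g_{l,i}$ changes the average power by at most $\frac18$. These
product distributions are therefore at average total variation distance at least
$\frac14$ from the uniform one, and at average relative entropy at least
$\frac18$. Hence there is an index $i$ with
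\begin{equation}
   \frac1L\sum_{l=1}^LE\|\bar g_{l,i}-1\|^2\geq\frac1{8N}\;\;.
\label{oneindex}\end{equation}

Let $X$ follow $P_\sigma$ given $(\sigma,Z)$, and let $Y$ be its image under the
$i$-th kernel. Let $w$ and $\nu_Z$ be the conditional distributions of $X$ given
$(Y,Z)$ and given $Z$, so that $E(w|Z)=\nu_Z$. As before, $Y$ is uniform and
independent of $(\sigma,Z)$. It follows that
\[
   \bar g_{l,i}(Y)-1=\tfrac12E\big(h_l(X)-P_\sigma(h_l)\,\big|\,Y,Z\big)
   =\tfrac12\big(w(h_l)-E(w(h_l)|Z)\big)\;\;,
\]
and (\ref{oneindex}) gives the first claim. It also follows that
\[
   w(\omega)\leq\sum_{c=1}^M\Pr(\sigma_c=\omega\,|\,Y,Z)
   =\sum_{c=1}^M\Pr(\sigma_c=\omega\,|\,Z)=M\nu_Z(\omega)\;\;.
\]
Furthermore,
$E\,\KL(\nu_Z\|\nu)=I(X;Z)\leq M^{-1}\sum_cI(\sigma_c;Z)\leq\delta$. These two
bounds give the second claim. For the third, note that $\{w>2M\nu\}$ is contained
in $\{\nu_Z>2\nu\}$. The function $r\log r-r+1$ is non-negative, and at least
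$r/6$ for $r\geq2$. Hence $\nu_Z(\{\nu_Z>2\nu\})\leq6\,\KL(\nu_Z\|\nu)$.
\end{proof}

\subsection{The quadratic limit}
Put $\kappa=\kappa(4\eps)$ and $N=\Nrand(\eps)$. We may assume $\kappa<\frac12$.
Choose $\nu$ for which the max-min in (\ref{kappa}) is at most $2\kappa$. By the
minimax theorem there is a probability measure $\pi$ on the alternatives
$\nu(1+h)\in\alt(\nu,4\eps)$, $|h|\leq1$, such that
\begin{equation}
   E_\pi\,\nu(hf)^2\leq2\kappa
\label{dual}\end{equation}
for all $f$ with values $\pm1$. By convexity this holds whenever $|f|\leq1$.

Draw $h_1,\ldots,h_L$ independently from $\pi$, and consider the difference of
two-point functions
\[
   u(\omega,\omega')=\frac1L\sum_{l=1}^Lh_l(\omega)h_l(\omega')
   -E_\pi\,h(\omega)h(\omega')\;\;.
\]
Hoeffding's lemma gives $E\exp(\sqrt L\,u(\omega,\omega'))\leq e^{1/2}$. So we can
fix the $h_l$ such that $(\nu\otimes\nu)(\exp(\sqrt L\,u))\leq e^{1/2}$. By the
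variational formula for relative entropy, every distribution $w$ then satisfies
\[
   \frac1L\sum_{l=1}^Lw(h_l)^2-E_\pi\,w(h)^2=(w\otimes w)(u)
   \leq\frac{2\,\KL(w\|\nu)+\frac12}{\sqrt L}\;\;.
\]
Splitting $w$ into its parts on $\{w\leq2M\nu\}$ and on $\{w>2M\nu\}$, and
applying (\ref{dual}) to the first, we find
\[
   E_\pi\,w(h)^2\leq16M^2\kappa+2\,w(\{w>2M\nu\})\;\;.
\]
We insert the $w$ of Lemma~\ref{channel} and obtain
\[
   \frac1{2N}\leq\frac{2\log M+2\delta+\frac12}{\sqrt L}+12\delta+16M^2\kappa\;\;.
\]
Take $n=\lceil N+1/\eps\rceil$, $L=An^3$ and $M=3200Ln^3$, where $A$ is a large
absolute integer. Then $\delta\leq1/(100n)$, and each of the first two terms on
the right is at most $1/(8n)$. Hence $1/\kappa\leq64M^2n=O(n^{13})$, which
completes the proof of Theorem~\ref{thm2}.

\section{Examples}
We return to PDFs on $[0,1)^d$, with $d\geq2$, and consider randomized
distribution-free tests that have to succeed for every $P$. Replace each
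$s\in\{-1,1\}^d$ by a uniform point in a tiny cube around the point with
coordinates $\frac12+\frac14s_j$. A test for PDFs then becomes a test on the
finite set $\{-1,1\}^d$, with each $f\in\fclass$ replaced by its averages over
these cubes. Let $\nu$ be uniform on this set, and $s_J=\prod_{j\in J}s_j$ for
non-empty $J$. Bessel's inequality gives $\sum_J\nu(s_Jf)^2\leq1$ for
$|f|\leq1$. So if $\nu(1+s_J)\in\alt(\nu,4\eps)$ for $L$ different sets $J$, then
$\kappa(4\eps)\leq1/L$, and Theorem~\ref{thm2} gives
\begin{equation}
   N\geq c\,L^{1/13}-1/\eps\;\;.
\label{orth}\end{equation}
Here and below, $c>0$ denotes an absolute constant.

Our first example is the Kolmogorov distance. The alternative $\nu(1+s_J)$
changes the probability of the box $\{s_j=-1\textrm{ for }j\in J\}$ by
$2^{-|J|}$. For $1\leq k\leq d$ and $\eps=2^{-k-2}$ we get
\[
   N\geq c\,\binom dk^{1/13}-2^{k+2}\;\;.
\]
Fixing a large $k$ and letting $d\to\infty$ shows that no polynomial in $d$ and
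$1/\eps$ bounds the required number of data. For fixed $d$, on the other hand,
randomized tests need only $\eps^{-2}$ points times a power of $\log(1/\eps)$.
Indeed, on a dyadic quantile grid every grid box is a disjoint union of
polylogarithmically many dyadic boxes, and these come in polylogarithmically
many shapes. Give each shape a part of the sample, map its boxes to consecutive
intervals, and apply the KS test.

Our second example is the Fourier basis, on which the diaphony-based statistic of
\cite{vanHameren} is built. Let $\fclass$ consist of the products
$\prod_{j\in J}\sin(2\pi x_j)$. On the tiny cubes these are arbitrarily close to
$\pm s_J$, so (\ref{orth}) applies with $L=2^d-1$ and $\eps=\frac18$. A randomized
distribution-free test thus needs $N\geq c\,2^{d/13}$ to notice that one of these
coefficients is wrong by $\frac18$. Comparing the empirical coefficients with
those of $P$ directly needs $O(d)$ points, by Hoeffding's inequality and the
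union bound.

Finally, suppose that one of the $d$ marginal distribution functions is wrong by
$\eps\leq\frac18$. Apply Lemma~\ref{channel} with $L=d$, $h_l=8\eps s_l$ and
$M=\lceil32dN^2+16/\eps^2\rceil$, so that $\delta\leq1$. Since $\nu$ is a product
distribution, Pinsker's inequality gives $\sum_lw(s_l)^2\leq2\,\KL(w\|\nu)$. Then
(\ref{three}) yields $1/(2N)\leq128\eps^2(1+\log M)/d$, and hence
\[
   N\geq\frac{c\,d}{\eps^2\log(d/\eps)}\;\;.
\]
Splitting the sample into $d$ parts, with one KS test for each marginal, needs
$O(\eps^{-2}d\log d)$ points and is therefore optimal up to logarithms. The same
$d$ tests applied to the {\em whole\/} sample, with a Bonferroni correction, need
only $O(\eps^{-2}\log d)$ points, but their joint TD depends on $P$. At a fixed
$\eps\leq1/1000$, this one problem thus requires at most of order $\log d$ data
without a mapping, about $d$ with randomized mappings, and exponentially many
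with a single deterministic mapping.

\section{Conclusion}
We have seen that the mapping method has a statistical price in many dimensions,
which no amount of computation removes. With a single deterministic mapping, the
optimal worst-case sample size for the Kolmogorov distance is
$\eps^{-\max(2,(d+1)/2)+o(1)}$ in fixed dimension, and it is exponential in $d$
at any fixed $\eps\leq1/1000$. On finite spaces and for likelihood ratios at most
$2$, randomized mappings achieve what quadratic discrepancies achieve, in the
polynomial sense of Theorem~\ref{thm2}. A similar role is played by factorization
norms in locally private estimation \cite{ENU}.

We have not determined the factor $\eps^{o(1)}$, and in particular not whether
$O(\eps^{-2})$ points suffice for $d=2$ and $d=3$. Nor have we optimized the
exponents in Theorem~\ref{thm2}, or decided whether randomized mappings need more
than polynomially many data in $d$ at a fixed Kolmogorov distance.

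\end{document}
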